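# Differentiable Linearized ADMM: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable Linearized ADMM (D-LADMM) is a network whose layers are steps of linearized ADMM with learnable weights and penalties. Xie et al. (2019) showed that suitable parameters make its iterates converge to a solution, with an eventually monotone distance to the solution set, and at a linear rate under an error bound. We give a short, self-contained proof of all three theorems. The only algebraic step is the expansion of one inner product, which yields a descent inequality for an arbitrary layer. Convergence follows from a scalar recursion, monotonicity from continuity, and the rate from the triangle inequality. The proof uses no objective values, variational inequality or dual reformulation. It also gives an explicit sufficient condition for convergence that does not depend on the data.

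## 1. Introduction

A common way to speed up an iterative solver is to unroll it into a network and learn its coefficients (Gregor & LeCun, 2010). The convergence theory of the solver does not automatically survive this change. Xie et al. (2019) studied the issue for linearized ADMM (LADMM). Their theorems concern the problem

$$\min_{Z,E}\ f(Z)+g(E)\quad\text{s.t.}\quad X=AZ+E, \tag{1}$$

where $A\in\mathbb R^{m\times d}$, $X\in\mathbb R^{m\times n}$, and $f,g$ are convex. Layer $k$ of their network replaces $A^\top$ by a weight $W_k^\top$ and has its own entrywise step sizes and penalties.

Their analysis goes through a variational inequality and three lemmas, followed by several comparisons between the metrics of different layers. This raises two questions:

1. Can a learned layer be analyzed directly, with no more work than a classical LADMM step?
2. Can monotonicity and the linear rate be proved without comparing the speeds at which the parameters and the iterates converge?

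Both answers are yes. The contributions of this paper are:

- A derivation, in a few lines, of a descent inequality valid for every layer. The learned weight enters through a single additive term.
- Proofs of Theorems 1–3 of Xie et al. from that inequality, in their metric and under their hypotheses. The proofs allow $W_k\ne A$ and layer-dependent penalties. Theorem 1 is strengthened from existence to an explicit class of parameters.

Section 2 reviews earlier work and Section 3 recalls the network. Section 4 states and discusses the results, and Appendix A contains the complete proofs.

## 2. Related Work

Convergence with $W_k=A$ is classical (Lin et al., 2011). For this case, our Lemma 4.1 is the known contraction inequality, which He & Yuan (2015) derive from a variational inequality. Xie et al. adapt that derivation. Comparing the optimality conditions of two consecutive iterates is a standard device (Boyd et al., 2011, Appendix A). Closest in spirit to our argument is that of Banert et al. (2016, Theorem 15), who use monotonicity in place of function values in a more general Hilbert space setting. Another route identifies LADMM with the method of Chambolle & Pock (2011), and the latter with a proximal point iteration (He & Yuan, 2012). Deducing a linear rate from an error bound is also standard; see Liu et al. (2018).

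Varying parameters in ADMM were treated by He et al. (2002), and recently by Lin et al. (2026) through Douglas–Rachford splitting on the dual. Chouzenoux et al. (2023) allow summable errors in a surrogate adjoint for other splitting methods. The recursion in our proof of Theorem 1 is an instance of variable metric quasi-Fejér monotonicity (Combettes & Vũ, 2013). Testing a learned step against a classical one, as we do for Theorem 2, resembles the safeguards of Heaton et al. (2020). Tian et al. (2026) give analogues of the three theorems for matrix estimation. None of these results is used as a black box below.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\circ$, $\beta^{-1}$ | entrywise product and inverse |
| $\langle\cdot,\cdot\rangle$, $\lvert\cdot\rvert$ | Frobenius inner product and norm, also on tuples |
| $\lVert A\rVert$ | spectral norm |
| $\omega=(Z,E,\lambda)$ | state (Xie et al. store $-\lambda$, which changes no norm) |
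| $p=(W,\theta,\beta)$ | parameters of one layer |
| $\bar p=(A,\theta,\beta)$ | the same parameters with $W$ reset to $A$ |

## 3. Differentiable Linearized ADMM

Let $f$ and $g$ be closed, proper and convex. This includes the real-valued case of Xie et al. For a matrix $\theta$ with positive entries, put

$$\operatorname{prox}_{f,\theta}(U)=\arg\min_Z\ f(Z)+\tfrac12\langle Z-U,\theta\circ(Z-U)\rangle .$$

A layer has parameters $W\in\mathbb R^{m\times d}$, $\theta\in\mathbb R^{d\times n}$ and $\beta\in\mathbb R^{m\times n}$, with $\theta,\beta>0$ entrywise. It maps $\omega$ to $\omega^+=\mathcal T_p\,\omega$ by

$$\begin{aligned}
Y&=\lambda+\beta\circ(AZ+E-X),\\
Z^+&=\operatorname{prox}_{f,\theta}\big(Z-\theta^{-1}\circ(W^\top Y)\big),\\
E^+&=\operatorname{prox}_{g,\beta}\big(X-AZ^+-\beta^{-1}\circ\lambda\big),\\
\lambda^+&=\lambda+\beta\circ(AZ^++E^+-X).
\end{aligned}\tag{2}$$

The network computes $\omega_{k+1}=\mathcal T_{p_k}\omega_k$ from an input $\omega_0$. By the optimality conditions of the two strongly convex subproblems, $\omega^+$ is the unique solution of

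$$\theta\circ(Z-Z^+)-W^\top Y\in\partial f(Z^+), \tag{3a}$$

$$-\lambda^+\in\partial g(E^+), \tag{3b}$$

$$\lambda^+-\lambda=\beta\circ(AZ^++E^+-X). \tag{3c}$$

Beyond this, Appendix A uses only two facts from convex analysis: a subdifferential is monotone, and its graph is closed.

## 4. Convergence Analysis

### 4.1. Settings

The solution set $\Omega^*$ is the closed set of triples satisfying

$$-A^\top\lambda^*\in\partial f(Z^*),\qquad -\lambda^*\in\partial g(E^*),\qquad AZ^*+E^*=X. \tag{4}$$

As in the original analysis, $\Omega^*$ is taken to be nonempty. When $W=A$ and $\omega^+=\omega$, system (3) is exactly (4). So $\Omega^*$ is the fixed point set of every layer with $W=A$.

Define

$$\Gamma=\{\omega:\ -\lambda\in\partial g(E)\}.$$

This set contains $\Omega^*$. By (3b), it also contains every $\omega_k$ with $k\ge1$, whatever the parameters are.

Following Xie et al., set

$$\mathcal D_pZ=\theta\circ Z-W^\top\big(\beta\circ(AZ)\big),\qquad \mathcal H_p\,\omega=(\mathcal D_pZ,\ \beta\circ E,\ \beta^{-1}\circ\lambda),$$

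and write $\|\omega\|_p^2=\langle\omega,\mathcal H_p\omega\rangle$. For a given $\sigma\ge0$, the allowed parameters form the set

$$\mathcal S=\mathcal S(\sigma,A)=\{p:\ \|W-A\|\le\sigma,\ \ \theta,\beta>0,\ \ \langle Z,\mathcal D_pZ\rangle>0\text{ for }Z\neq0\}.$$

For $p\in\mathcal S$, the squared distance to the solution set is

$$\delta_p(\omega)=\operatorname{dist}^2_{\mathcal H_p}(\omega,\Omega^*)=\min_{\omega^*\in\Omega^*}\|\omega-\omega^*\|_p^2 .$$

Throughout, fix any $p^*=(A,\theta^*,\beta^*)\in\mathcal S$. One always exists: take all entries of $\beta^*$ equal to $1$ and all entries of $\theta^*$ equal to $1+\|A\|^2$. Assumption 1 of Xie et al., that $\mathcal S$ is nonempty, therefore holds automatically.

Near $p^*$, the map $p\mapsto\mathcal H_p$ is Lipschitz and $\mathcal H_p$ is uniformly positive definite. Hence, uniformly in $\omega$,

$$\|\omega\|_q^2=\big(1+O(|q-p|)\big)\,\|\omega\|_p^2\qquad\text{for }p,q\text{ near }p^*. \tag{5}$$

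The same relation follows for $\delta_q$ and $\delta_p$.

### 4.2. Convergence Property

All three theorems come from the following lemma.

**Lemma 4.1.** *Let $\omega\in\Gamma$, $\omega^*\in\Omega^*$ and $\omega^+=\mathcal T_p\,\omega$, for any layer $p$. Then*

$$\|\omega^+-\omega^*\|_{\bar p}^2+\|\omega^+-\omega\|_{\bar p}^2\ \le\ \|\omega-\omega^*\|_{\bar p}^2+2\big\langle (A-W)(Z^+-Z^*),\,Y\big\rangle. \tag{6}$$

We use the metric of $\bar p$ because $\mathcal H_{\bar p}$ is self-adjoint, so squares can be expanded in the usual way. The operator $\mathcal H_p$ is in general not self-adjoint when $W\ne A$.

### 4.3. Main Results

The theorems are numbered as in Xie et al.

**Theorem 1 (Convergence).** *Let $p_k\in\mathcal S$ be any parameters such that $p_k\to p^*$ and*

$$\sum_k\big(\|W_k-A\|+|p_{k+1}-p_k|\big)<\infty. \tag{7}$$

*Then, for every $\omega_0$, the sequence $\omega_k$ converges to a point of $\Omega^*$.*

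Every sequence in $\mathcal S$ with $\sum_k|p_k-p^*|<\infty$ qualifies, which gives the original existence statement. The hypotheses do not involve $f$, $g$, $X$ or $\omega_0$.

For the other two theorems, write

$$d_k=\delta_{p_k}(\omega_k),\qquad r_k=\|\mathcal T_{p^*}\omega_k-\omega_k\|_{p^*}^2 .$$

Call $k$ *active* if $\omega_k\in\Gamma\setminus\Omega^*$. Every $k\ge1$ is active unless $\omega_k$ is already a solution. At an active $k$ we have $r_k>0$, since $\omega_k$ is not a fixed point of $\mathcal T_{p^*}$.

**Theorem 2 (Monotonicity).** *For every $\omega_0$ there are $p_k\in\mathcal S$, with $|p_k-p^*|<2^{-k}$ for $k\ge1$, such that*

$$d_{k+1}<d_k-\tfrac12r_k\qquad\text{for every active }k, \tag{8}$$

*and the iterates stay fixed if they reach $\Omega^*$. In particular, $(d_k)_{k\ge1}$ decreases strictly for as long as it is positive.*

*At each active $k$, the parameter $p_k$ may be any point of $\mathcal S$ in a neighborhood of $p^*$ that is determined once the earlier layers are chosen.*

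**Theorem 3 (Convergence Rate).** *Take any of the parameter sequences of Theorem 2. Suppose that there are $\kappa>0$ and $K_0$ such that*

$$\text{(EBC)}\qquad \delta_{p^*}(\mathcal T_{p^*}\omega_k)\le\frac{\kappa}{16}\,r_k\qquad\text{for all }k\ge K_0. \tag{9}$$

*Then there is $\gamma\in(0,1)$ with $d_{k+1}<\gamma\,d_k$ for every active $k$. Thus $d_k\to0$ linearly.*

Condition (9) is the error bound condition of Xie et al. As in their proof, $p^*$ is the triple named in the condition, its metric is positive definite, and the bound is imposed along the iterates whose rate is asserted. The sequences of Theorem 2 satisfy (7), so one choice of parameters serves all three theorems.

### 4.4. Discussions

**What has been simplified.** The shortest earlier route we know to the bare existence statements is to freeze $p_k=p^*$ and appeal to LADMM theory. The work then lies in the contraction inequality, and nothing is learned about $W_k\neq A$. The proofs reviewed in Section 2 obtain such an inequality by setting up a variational inequality, by converting several inner products into squares one at a time, or by passing to another algorithm in other variables.

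Our proof rests on the same monotonicity facts, but collects all the coupling between $Z$, $E$ and $\lambda$ into one inner product. Of its four terms, two complete the metric and two are nonpositive. The computation is the same for a learned layer, so no quantitative comparison of $\mathcal T_{p_k}$ with $\mathcal T_{p^*}$ is needed. For Theorems 2 and 3, the estimates on moving metrics are replaced by the fact that a strict inequality persists under small perturbations.

**Summability of the weight errors cannot be dropped.** Take scalars $A=X=0$, $f=0$, $g(E)=E$, $\theta_k=\beta_k=1$ and $\omega_0=(0,0,-1)$. Then $\omega_k=(\sum_{j<k}W_j,\,0,\,-1)$. For $W_k\downarrow0$, the iterates converge exactly when $\sum_kW_k<\infty$.

**Inactive indices.** Strict decrease is impossible at a solution. The only other inactive index is $k=0$ with $\omega_0\notin\Gamma$, which has no bearing on convergence, eventual monotonicity or linear decay. The original descent argument also uses $\omega_k\in\Gamma$, tacitly, and this cannot be avoided. For example, take scalars $A=W=X=0$, $f=0$, $g=|\cdot|$, $\omega=(0,0,-2)$ and $\omega^*=(0,0,-1)$. Then (6) would read $3/\beta\le1/\beta$.

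The rate inequality can nevertheless be arranged at this index when $f,g$ are real-valued and $(Z_0,E_0)$ does not already solve (1). Our construction leaves $p_0$ free, so take $p_0=(A,t\theta^*,t\beta^*)$ with $t\to\infty$. Then $d_0\ge ct$ for some $c>0$. Subgradients are bounded on bounded sets, so both proximal maps in (2) move their bounded arguments by $O(1/t)$, and $\lambda_1\in-\partial g(E_1)$ stays bounded. Hence $d_1<d_0/2$ for large $t$ and $p_1$ near $p^*$.

## 5. Conclusion

The convergence, monotonicity and rate theorems for D-LADMM all follow from one elementary inequality for a single layer. It also shows that convergence is preserved under summable weight errors and under step sizes and penalties of bounded variation with an admissible limit. Whether training finds such parameters, and how much acceleration they give, are separate questions that we do not address.

## A. Proofs for Section 4

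### A.1. Proof of Lemma 4.1

Write $\omega^+-\omega^*=(z,e,l)$ and $\omega-\omega^+=(\Delta Z,\Delta E,\Delta\lambda)$. By (3c) and $AZ^*+E^*=X$,

$$Y=\lambda^++\beta\circ(A\Delta Z+\Delta E),\qquad -Az=e+\beta^{-1}\circ\Delta\lambda .$$

Apply monotonicity of $\partial f$ to (3a) and (4), then substitute these two identities:

$$\begin{aligned}
\langle(W-A)z,Y\rangle&\le\langle z,\ \theta\circ\Delta Z-A^\top(Y-\lambda^*)\rangle\\
&=\langle z,\mathcal D_{\bar p}\Delta Z\rangle+\langle e+\beta^{-1}\circ\Delta\lambda,\ \ l+\beta\circ\Delta E\rangle\\
&=\langle\omega^+-\omega^*,\mathcal H_{\bar p}(\omega-\omega^+)\rangle+\langle e,l\rangle+\langle\Delta E,\Delta\lambda\rangle .
\end{aligned}$$

Since $\omega,\omega^+,\omega^*\in\Gamma$, the last two terms are nonpositive by monotonicity of $\partial g$. Since $\mathcal H_{\bar p}$ is self-adjoint, the first term equals

$$\tfrac12\big(\|\omega-\omega^*\|_{\bar p}^2-\|\omega^+-\omega^*\|_{\bar p}^2-\|\omega^+-\omega\|_{\bar p}^2\big).$$

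This gives (6). ∎

### A.2. Proof of Theorem 1

Let $\varepsilon_k$ be the summand in (7). Fix $\omega^*\in\Omega^*$ and put

$$a_k=1+\|\omega_k-\omega^*\|_{\bar p_k}^2,\qquad s_k=\|\omega_{k+1}-\omega_k\|_{\bar p_k}^2 .$$

For large $k$ these norms are uniformly equivalent to $|\cdot|$, so $|Y_k|^2=O(a_k)$ and $|Z_{k+1}-Z^*|^2=O(a_{k+1})$. The last term of (6) is therefore $O(\varepsilon_k(a_k+a_{k+1}))$. By (5), replacing $\bar p_k$ by $\bar p_{k+1}$ in the first term of (6) costs $O(\varepsilon_ka_{k+1})$. So for some $C$ and all large $k$,

$$a_{k+1}+s_k\le a_k+C\varepsilon_k(a_k+a_{k+1}).$$

Once $C\varepsilon_k\le\frac12$, this gives $a_{k+1}+s_k\le(1+4C\varepsilon_k)a_k$. Thus $a_k\prod_{j\ge k}(1+4C\varepsilon_j)$ is eventually nonincreasing, and the product tends to $1$ by (7). It follows that $a_k$ converges and $s_k\to0$.

In particular, $(\omega_k)$ is bounded and has a cluster point $\omega^\infty$. Along a subsequence, both $\omega_k$ and $\omega_{k+1}$ tend to $\omega^\infty$. The graphs of $\partial f$ and $\partial g$ are closed, so (3) becomes (4) in the limit, and $\omega^\infty\in\Omega^*$.

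Now take $\omega^*=\omega^\infty$ above. Then $a_k$ converges and has a subsequence tending to $1$. Hence $\omega_k\to\omega^\infty$. ∎

### A.3. Proof of Theorem 2

For fixed $\omega\in\Gamma$, the map $p\mapsto\mathcal T_p\,\omega$ is continuous at $p^*$. Indeed, the left side of (6) grows quadratically in $\omega^+$ and the right side linearly, so $\mathcal T_p\,\omega$ stays bounded as $p\to p^*$. Every cluster point solves (3) for $p^*$, and so equals $\mathcal T_{p^*}\omega$.

Choose the parameters in order. If $\omega_0\notin\Gamma$, let $p_0\in\mathcal S$ be arbitrary. If $\omega_k\in\Omega^*$, take $p_k=p^*$, which fixes $\omega_k$. If $k$ is active, take any $p_k\in\mathcal S$ with $|p_k-p^*|<2^{-k}$ such that

$$\delta_{p^*}(\mathcal T_{p_k}\omega_k)<\delta_{p_k}(\omega_k)-\tfrac12r_k, \tag{10}$$

and, if $k-1$ was active,

$$\delta_{p_k}(\omega_k)<d_{k-1}-\tfrac12r_{k-1}. \tag{11}$$

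Both inequalities hold for $p_k=p^*$:

- Lemma 4.1, with $\omega^*$ nearest to $\omega_k$ in $\|\cdot\|_{p^*}$, gives $\delta_{p^*}(\mathcal T_{p^*}\omega_k)\le\delta_{p^*}(\omega_k)-r_k$. Since $r_k>0$, this implies (10).
- Inequality (11) is then exactly (10) for the previous layer.

Both are strict, and their terms are continuous in $p_k$ at $p^*$, by the first paragraph and (5). So they hold on a neighborhood of $p^*$, and the construction can always continue.

Finally, let $k$ be active. If $k+1$ is active, then (8) is (11) at $k+1$. Otherwise $p_{k+1}=p^*$, and (8) is (10). ∎

### A.4. Proof of Theorem 3

For $k\ge K_0$, the triangle inequality and (9) give

$$\sqrt{\delta_{p^*}(\omega_k)}\le\sqrt{r_k}+\sqrt{\delta_{p^*}(\mathcal T_{p^*}\omega_k)}\le\big(1+\tfrac14\sqrt\kappa\big)\sqrt{r_k}.$$

By (5), $d_k\le2\delta_{p^*}(\omega_k)$ for large $k$. Hence $d_k\le Lr_k$ for some $L\ge1$ and all large $k$. Since $r_k>0$ at active indices, we may enlarge $L$ to cover the finitely many earlier active $k$. Then (8) gives

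$$d_{k+1}<\Big(1-\frac1{2L}\Big)d_k$$

for every active $k$. ∎
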